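\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Finite Values and the Existence of Optimal Equilibria\\ for Time-Inconsistent Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a stopping problem with a continuous nonnegative payoff and a log sub-additive discount function. For one-dimensional diffusions, Huang and Zhou proved that an optimal equilibrium exists if the discounted payoff vanishes at infinity and has an integrable supremum. We replace these hypotheses by a necessary and sufficient condition, when the boundaries are natural and the discount function is {\it persistently non-exponential}, as is every non-exponential log-convex one. An optimal equilibrium then exists if and only if the supremum of the equilibrium values is finite everywhere, or never stopping has infinite value. Our condition on the discount function is exactly what is needed for this to hold for all such diffusions and payoffs, and the boundary condition cannot be dropped. For one-dimensional Brownian motion, {\it every} payoff admits an optimal equilibrium if and only if the discount function satisfies a doubling condition, as the hyperbolic one does. For Hunt processes with a reference measure, under persistently non-exponential discounting, a finite classical value and uniform integrability on bounded time intervals suffice for existence.
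\end{abstract}

\section{Introduction}
An agent who discounts non-exponentially cannot count on his future selves to carry out the plan he prefers today. Strotz \cite{Strotz} advises him to identify the plans that will be carried out, now called {\it equilibria}, and to pick the best of them. For stopping problems in continuous time, Huang and Nguyen-Huu \cite{HN} formulated equilibria as fixed points of an operator on stopping policies. Huang and Zhou \cite{HZd,HZ} then called an equilibrium {\it optimal} if its value dominates that of every other equilibrium at every state.

Let $X$ be a one-dimensional diffusion, $f\ge0$ a continuous payoff, and $\delta$ a log sub-additive discount function. The main result of \cite{HZ}, Theorem 4.1 there, states that the intersection $R^*$ of all closed equilibria is an optimal equilibrium, provided that
\begin{equation}\label{old}
\lim_{t\to\infty}\delta(t)f(X_t)=0\quad\P^x\hbox{-a.s.}\qquad\hbox{and}\qquad \E^x\Big[\sup_{t\ge0}\delta(t)f(X_t)\Big]<\infty,\qquad\hbox{for all }x.
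\end{equation}
Later work has changed the state process or refined the notion of equilibrium. Huang and Wang \cite{HW} treat multi-dimensional continuous processes, and keep the integrable supremum. Bayraktar, Zhang, and Zhou \cite{BZZ} treat Markov chains with bounded payoffs. Bayraktar, Wang, and Zhou \cite{BWZ} relate optimal equilibria to weak and strong ones, under a strengthening of \eqref{old}. Some restriction is needed, because \cite[Section 6.2]{HZ} exhibits problems with no optimal equilibrium. To our knowledge, the exact restriction has not been identified.

In this paper, we identify it for diffusions with natural boundaries and for a class of discount functions that we call {\it persistently non-exponential} (Definition~\ref{def:P}). The class contains every non-exponential log-convex discount function, hence the hyperbolic, generalized hyperbolic, and pseudo-exponential ones. Let $V^*$ be the supremum of the values of all equilibria. Our main result, Theorem~\ref{main}, states that in this setting
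\begin{center}
{\it an optimal equilibrium exists $\iff$ $V^*$ is finite everywhere, or never stopping has infinite value,}
\end{center}
and that $R^*$ is then optimal. Neither part of \eqref{old} is assumed. For arbitrary boundaries and arbitrary log sub-additive $\delta$, Proposition~\ref{prop:small} gives a sufficient condition weaker than \eqref{old}.

It is surprising that a finite value should always be attained, since this is false under exponential discounting; see Dayanik and Karatzas \cite{DK}, Lamberton and Zervos \cite{LZ}, and Section~\ref{subsec:call}. The classical obstruction is that part of the value is carried by ever later and ever less likely rewards, and disappears in the limit. Decreasing impatience removes this obstruction. A postponement that is acceptable to a later self is worth more than that to an earlier one, and these gains compound. Value that is postponed indefinitely must therefore become infinite. Lemma~\ref{key} makes this precise, and it takes the place of dominated convergence.

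Theorem~\ref{sharp} shows that both hypotheses are needed. If $\delta$ is not persistently non-exponential, the criterion fails for some diffusion with natural boundaries. With an entrance boundary, it can fail for any $\delta$. We also ask when an optimal equilibrium exists for {\it every} continuous payoff $f\ge0$, however fast it grows. Under the hypotheses of Theorem~\ref{main}, Theorem~\ref{all} answers this in terms of hitting times. For Brownian motion and any log sub-additive $\delta$, the answer is $\sup_t\delta(t)/\delta(2t)<\infty$ (Corollary~\ref{coro:BM}).

Lemma~\ref{key} does not depend on the dimension. Theorem~\ref{Hunt} applies it to Hunt processes with a reference measure, under persistently non-exponential discounting. There the condition obtained is only sufficient: the classical value is finite, and the payoff is uniformly integrable on bounded time intervals. For Brownian motion in $\R^d$, the first requirement implies the second.

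Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:first} proves Lemma~\ref{key}. Section~\ref{sec:existence} contains the main result. Section~\ref{sec:sharp} deals with its sharpness and with existence for all payoffs, Section~\ref{sec:Hunt} with Hunt processes, and Section~\ref{sec:examples} with two examples.

\section{The Setup and Preliminaries}\label{sec:setup}
Let $X$ be a time-homogeneous strong Markov process with continuous paths and infinite lifetime on an open interval $\X=(l,r)$. Let $\T$ be the set of $[0,\infty]$-valued stopping times of its usual augmented filtration $(\F_t)$. Put $T_y:=\inf\{t\ge0:X_t=y\}$ and $T_l=T_r:=\infty$. We assume that $X$ is regular, i.e. $\P^x(T_y<\infty)>0$ for all $x,y\in\X$, and call such a process a {\it diffusion}. A diffusion immediately visits both sides of its starting point, and $\P^y(T_z\le t)\to1$ as $y,z\to x$, for $x\in\X$ and $t>0$; see \cite[Section V.7]{RW}. The endpoint $r$ is {\it natural} if $\P^y(T_x\le t)\to0$ as $y\uparrow r$, for all $x$ and $t$, and is an {\it entrance} boundary otherwise. The same terms apply to $l$.

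\begin{remark}
These are the processes of \cite[Theorem 4.1]{HZ}, where $X$ is assumed to visit both sides of each starting point immediately. That assumption keeps the endpoints out of $\X$. It also makes each state communicate with all nearby states, which gives regularity because $\X$ is connected.
\end{remark}

Throughout, a {\it payoff} is a continuous function $f:\X\to[0,\infty)$. A {\it discount function} is a continuous non-increasing $\delta:[0,\infty)\to(0,1]$, with $\delta(0)=1$ and $\delta(\infty):=\lim_{t\to\infty}\delta(t)=0$, which is log sub-additive:
\begin{equation}\label{sub}
\delta(s)\delta(t)\le\delta(s+t),\qquad s,t\ge0.
\end{equation}
It follows that $\delta(t)<1$ for $t>0$, and that
\begin{equation}\label{lower}
\delta(t)\ge ce^{-\lambda t},\qquad\hbox{where } c:=\delta(1)\hbox{ and }\lambda:=-\log c>0.
\end{equation}
The reward for stopping at time $t$, as seen at time $s\le t$, is
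\[
Z^s_t:=\delta(t-s)f(X_t),\qquad Z^s_\infty:=\limsup_{t\to\infty}Z^s_t,\qquad Z:=Z^0.
\]
The convention at infinity is that of \cite{HZ}. By \eqref{sub},
\begin{equation}\label{Zsub}
Z^s_u\ge\delta(t-s)Z^t_u\qquad\hbox{for } s\le t\le u\le\infty\hbox{ with } t<\infty.
\end{equation}

\subsection{Equilibria and Optimality}
For a Borel set $R\subseteq\X$, let $\rho_R:=\inf\{t>0:X_t\in R\}$ and
\[
J(x,R):=\E^x[Z_{\rho_R}]\in[0,\infty],\qquad V(x,R):=f(x)\vee J(x,R).
\]
In particular, $J(x,\emptyset)=\E^x[Z_\infty]$ is the value of never stopping. The next definition restates \cite[Definitions 2.2 and 2.3]{HZ}.

\begin{definition}\label{def:E}
A Borel set $R$ is an equilibrium if $f\ge J(\cdot,R)$ on $R$ and $f\le J(\cdot,R)$ off $R$. Let $\cE$ be the set of equilibria, and $V^*(x):=\sup_{R\in\cE}V(x,R)$. An equilibrium $R$ is optimal if $V(\cdot,R)=V^*$ on $\X$.
\end{definition}

By \cite[Lemma 4.1]{HZ}, which does not use \eqref{old}, we have $\rho_R=\rho_{\overline R}$ $\P^x$-a.s., and this time is zero if $x\in\overline R$. Hence $R$ is an equilibrium if and only if $\overline R$ is, and the two have the same values. We set
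\begin{equation}\label{R*}
R^*:=\bigcap\{R\in\cE: R\hbox{ is closed in }\X\}.
\end{equation}

Let $\varphi(x,y):=\E^x[\delta(T_y)]\in(0,1]$. The process reaches $z$ no later than its first visit to $z$ after $T_y$. Thus \eqref{sub}, \eqref{Zsub}, and the strong Markov property give
\begin{equation}\label{tri}
\varphi(x,z)\ge\varphi(x,y)\varphi(y,z),\qquad J(x,\emptyset)\ge\varphi(x,y)J(y,\emptyset),\qquad x,y,z\in\X.
\end{equation}
Since $\varphi(y,z)\to1$ as $y,z\to x$, the first inequality shows that $\varphi$ is continuous. The second shows that if $J(\cdot,\emptyset)$ is zero, or infinite, at one point, then it is so everywhere. Finally, if $x$ lies in a component $(a,b)$ of $\X\setminus\overline R$, then
\begin{equation}\label{bound}
J(x,R)\le f(a)\varphi(x,a)+f(b)\varphi(x,b)+J(x,\emptyset),
\end{equation}
where the first term is omitted if $a=l$ and the second if $b=r$.

\subsection{Persistently Non-Exponential Discounting}
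\begin{definition}\label{def:P}
A discount function $\delta$ is persistently non-exponential if, for all real numbers $0=t_0\le t_1\le\cdots$ with $t_n\to\infty$,
\begin{equation}\label{P}
\Gamma_n:=\frac{\delta(t_n)}{\prod_{k=1}^n\delta(t_k-t_{k-1})}\longrightarrow\infty.
\end{equation}
\end{definition}

By \eqref{sub}, $\Gamma_n$ is non-decreasing in $n$, and it does not decrease when the partition of $[0,t_n]$ is refined. For exponential $\delta$, it equals $1$.

\begin{remark}\label{rem:P}
A sufficient condition for \eqref{P} is
\begin{equation}\label{suffP}
\liminf_{s,t\to\infty}\frac{\delta(s+t)}{\delta(s)\delta(t)}>1,
\end{equation}
as one sees by passing to a subsequence of $(t_n)$ with large gaps. Log-convexity of $\delta$ is the usual formulation of decreasing impatience \cite{Prelec}. It makes the ratio in \eqref{suffP} non-decreasing in each variable, and the ratio exceeds $1$ somewhere unless $\delta$ is exponential. Hence every non-exponential log-convex discount function is persistently non-exponential.
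\end{remark}

\section{The First Result}\label{sec:first}
In this section, $X$ may be any right-continuous adapted process. Fix $x$. For $\sigma,\tau\in\T$, write $\sigma\preceq\tau$ if $\P^x$-a.s.
\[
\sigma\le\tau\qquad\hbox{and}\qquad\E^x[Z^\sigma_\tau\mid\F_\sigma]\ge f(X_\sigma)\quad\hbox{on }\{\sigma<\infty\}.
\]
This says that the self at time $\sigma$ is willing to wait until $\tau$. If $\sigma\preceq\tau$ and $\upsilon\le\sigma$ is a stopping time, \eqref{Zsub} gives $\E^x[Z^\upsilon_\tau\mid\F_\sigma]\ge Z^\upsilon_\sigma$ on $\{\upsilon<\infty\}$. Consequently $\preceq$ is transitive, and
\begin{equation}\label{mono}
\sigma\preceq\tau\quad\Longrightarrow\quad\E^x[Z_\sigma]\le\E^x[Z_\tau].
\end{equation}
This is the argument of \cite[Lemma 3.1]{HZ}. It discards the surplus in \eqref{sub}, which we now keep. The auxiliary measure in the next proof is modeled on F\"ollmer's exit measure \cite{Follmer}.

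\begin{lemma}\label{key}
Suppose $\delta$ is persistently non-exponential. If $\tau_1\preceq\tau_2\preceq\cdots$ and $\sup_n\E^x[Z_{\tau_n}]<\infty$, then
\[
\lim_{t\to\infty}\ \sup_n\ \E^x[Z_{\tau_n};\,t<\tau_n<\infty]=0.
\]
\end{lemma}

\begin{proof}
Define $\kappa(s,t):=1-\delta(s)\delta(t-s)/\delta(t)\in[0,1)$ for $s\le t<\infty$, and $\kappa(s,\infty):=0$ for $s\le\infty$. Let $m\le n$. The variable $(1-\kappa(\tau_m,\tau_n))Z_{\tau_n}$ is at least $\delta(\tau_m)Z^{\tau_m}_{\tau_n}$ on $\{\tau_m<\infty\}$, and equals $Z_{\tau_m}$ on $\{\tau_m=\infty\}$. Since $\tau_m\preceq\tau_n$,
\begin{equation}\label{surplus}
\E^x\big[(1-\kappa(\tau_m,\tau_n))Z_{\tau_n}\mid\F_{\tau_m}\big]\ge Z_{\tau_m}.
\end{equation}
In particular, $(Z_{\tau_n})$ is a submartingale, and its means $\mu_n$ increase to some $\mu<\infty$. The increasing limits $M_n:=\lim_k\E^x[Z_{\tau_k}\mid\F_{\tau_n}]$ form a martingale with $M_n\ge Z_{\tau_n}$ and $\E^x[M_n]=\mu$. By \eqref{surplus},
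\begin{equation}\label{budget}
\E^x[\kappa(\tau_m,\tau_n)M_n]\le\E^x[\kappa(\tau_m,\tau_n)Z_{\tau_n}]+\E^x[M_n-Z_{\tau_n}]\le\mu-\mu_m.
\end{equation}

The measures $A\mapsto\E^x[M_n;(\tau_1,\dots,\tau_n)\in A]$ on $[0,\infty]^n$ are consistent, because $M$ is a martingale. By Kolmogorov's theorem, they are the marginals of a finite measure $\Q$ on the non-decreasing sequences $(t_n)$ in $[0,\infty]$. Choose $n_1<n_2<\cdots$ with $\sum_j(\mu-\mu_{n_j})<\infty$. Then \eqref{budget} yields
\begin{equation}\label{summable}
\sum_j\kappa(t_{n_j},t_{n_{j+1}})<\infty\qquad\Q\hbox{-a.e.}
\end{equation}

Consider a sequence whose terms are all finite and tend to infinity. The product $\prod_{j<k}(1-\kappa(t_{n_j},t_{n_{j+1}}))$ equals $1/\Gamma_k$, computed for $0,t_{n_1},t_{n_2},\dots$. It tends to zero by \eqref{P}. Its factors are positive, so the sum in \eqref{summable} diverges. Hence $\Q$-a.e. sequence is either bounded or eventually equal to $\infty$. In both cases its finite terms are bounded. Therefore
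\[
\sup_n\E^x[Z_{\tau_n};\,t<\tau_n<\infty]\le\Q(t<t_n<\infty\hbox{ for some }n)\longrightarrow0\qquad\hbox{as }t\to\infty.\qedhere
\]
\end{proof}

\section{Existence of an Optimal Equilibrium}\label{sec:existence}
\subsection{Stable Intervals}
For a nonempty open interval $I\subseteq\X$, let $\tau_I:=\inf\{t\ge0:X_t\notin I\}$ and $H_I(x):=\E^x[Z_{\tau_I}]$. Call $I$ {\it stable} if $f\le H_I$ on $I$. A closed set is an equilibrium if and only if each component of its complement is stable. In particular, $\X\setminus R^*$ is the union of all stable intervals, and $H_I\le V^*$ on any stable $I$.

Part (ii) below is a version of \cite[Proposition 4.1]{HZ} for intervals. Its proof needs no integrability.

\begin{lemma}\label{lem:union}
\begin{itemize}
\item[(i)] If $I$ is stable and $I'\subseteq I$ is an open interval containing $x$, then $\tau_{I'}\preceq\tau_I$ under $\P^x$, and $H_{I'}(x)\le H_I(x)$.
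\item[(ii)] The union of two intersecting stable intervals is stable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $\{\tau_{I'}<\tau_I\}$ we have $X_{\tau_{I'}}\in I$, so that $\E^x[Z^{\tau_{I'}}_{\tau_I}\mid\F_{\tau_{I'}}]=H_I(X_{\tau_{I'}})\ge f(X_{\tau_{I'}})$. Thus $\tau_{I'}\preceq\tau_I$, and \eqref{mono} applies.

(ii) We may assume that the intervals are $I_i=(a_i,b_i)$ with $a_1<a_2<b_1<b_2$. Let $I:=(a_1,b_2)$ and $\Delta:=H_I-f$, which takes values in $(-\infty,\infty]$. For $x\in I_1$, put $A:=\{T_{b_1}<T_{a_1}\}$ and $u_1(x):=\E^x[\delta(T_{b_1});A]\in(0,1)$. Off $A$ we have $\tau_I=\tau_{I_1}$. By \eqref{Zsub} and the stability of $I_1$,
\[
H_I(x)\ge\E^x[Z_{\tau_{I_1}};A^c]+u_1(x)H_I(b_1),\qquad f(x)\le\E^x[Z_{\tau_{I_1}};A^c]+u_1(x)f(b_1).
\]
Hence $\Delta\ge u_1\Delta(b_1)$ on $I_1$. Symmetrically, $\Delta\ge u_2\Delta(a_2)$ on $I_2$, for a function $u_2$ with values in $(0,1)$. It follows that $\Delta(a_2)\ge u_1(a_2)u_2(b_1)\Delta(a_2)$, which forces $\Delta(a_2)\ge0$. Then $\Delta\ge0$ on $I_2$, in particular at $b_1$, and so also on $I_1$.
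\end{proof}

\subsection{Increasing Unions of Stable Intervals}
Let $I=(a,b)$ be a component of $\X\setminus R^*$, and let $x\in I$. A compact subinterval of $I$ is covered by finitely many stable intervals that meet it. These lie in $I$, and their union is stable by Lemma~\ref{lem:union} (ii). We can therefore choose stable intervals $I_n=(a_n,b_n)$ with
\[
x\in I_1\subseteq I_2\subseteq\cdots,\qquad \bigcup_nI_n=I.
\]
By continuity of the paths, $\tau_n:=\tau_{I_n}$ increases to $\tau_I$. Let $G_n$ be the event that $\tau_n<\infty$ and $X$ leaves $I_n$ on a side where $I$ extends to the boundary of $\X$. That is, $X_{\tau_n}=a_n$ and $a=l$, or $X_{\tau_n}=b_n$ and $b=r$. Set
\[
e_n:=\E^x[Z_{\tau_n};G_n].
\]

\begin{lemma}\label{lem:limit}
If $e_n\to0$ for every component $I$ of $\X\setminus R^*$ and every $x\in I$, then $R^*$ is an optimal equilibrium.
\end{lemma}

\begin{proof}
Let $\zeta_n:=Z_{\tau_n}1_{\{\tau_n<\infty\}\setminus G_n}$. Since $I_n$ is stable,
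\[
f(x)\le\E^x[Z_{\tau_n}]\le e_n+\E^x[\zeta_n]+\E^x[Z_\infty;\tau_I=\infty].
\]
The exit points that contribute to the $\zeta_n$ lie in one compact subset of $\X$, so $\zeta_n\le K\delta(\tau_n)$ for a constant $K$. Thus $\zeta_n\to0$ on $\{\tau_I=\infty\}$, while $\limsup_n\zeta_n\le Z_{\tau_I}$ on $\{\tau_I<\infty\}$ by continuity. The reverse Fatou lemma gives $f(x)\le H_I(x)$. Hence all components are stable, and $R^*\in\cE$.

Let $R\in\cE$, so that $R^*\subseteq\overline R$. On $\overline R$ we have $V(\cdot,R)=f\le V(\cdot,R^*)$. Each component of $\X\setminus\overline R$ lies in a component of $\X\setminus R^*$, and there $V(\cdot,R)\le V(\cdot,R^*)$ by Lemma~\ref{lem:union} (i).
\end{proof}

This already contains \cite[Theorem 4.1]{HZ}.

\begin{proposition}\label{prop:small}
For any diffusion and any discount function, $R^*$ is an optimal equilibrium if, for some $x\in\X$, $f(y)\varphi(x,y)\to0$ as $y\downarrow l$ and as $y\uparrow r$. This condition holds under \eqref{old}.
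\end{proposition}

\begin{proof}
By \eqref{tri}, the condition holds for every $x$, and so $e_n\to0$. Under \eqref{old}, $f(y)\varphi(x,y)=\E^x[Z_{T_y};T_y<\infty]\to0$ by dominated convergence, because $T_y\to\infty$ as $y$ approaches $l$ or $r$.
\end{proof}

Lemma~\ref{key} controls the part of $e_n$ collected at late times. A natural boundary controls the rest.

\begin{lemma}\label{lem:natural}
Suppose $r$ is natural. For $a'<x$ in $\X$ and $t>0$,
\[
\lim_{y\uparrow r}\frac{\P^x(T_y\le t)}{\E^x[\delta(T_y);T_y<T_{a'}]}=0.
\]
The symmetric statement holds at $l$.
\end{lemma}

\begin{proof}
Let $L_\alpha(y):=\E^x[e^{-\alpha T_y}]$ for $y>x$. Urusov and Zervos \cite[Theorem 1 (II)(B)]{UZ} prove that if $r$ is natural and $\alpha'>\alpha>0$, then $L_{\alpha'}(y)/L_\alpha(y)\to0$ as $y\uparrow r$. With $q:=\E^{a'}[e^{-\lambda T_x}]<1$, the strong Markov property gives $\E^x[e^{-\lambda T_y};T_{a'}<T_y]\le qL_\lambda(y)$. By \eqref{lower}, the denominator is at least $c(1-q)L_\lambda(y)$. The numerator is at most $e^{2\lambda t}L_{2\lambda}(y)$.
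\end{proof}

\subsection{The Main Result}
\begin{theorem}\label{main}
Suppose $l$ and $r$ are natural, and $\delta$ is persistently non-exponential. For any payoff $f$, the following are equivalent:
\begin{itemize}
\item[(i)] an optimal equilibrium exists;
\item[(ii)] $R^*$ in \eqref{R*} is an optimal equilibrium;
\item[(iii)] either $V^*(x)<\infty$ for all $x\in\X$, or $J(x,\emptyset)=\infty$ for all $x\in\X$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i), and let $R$ be optimal. If $V^*(x)=\infty$ for some $x$, then $J(x,R)=\infty$. By \eqref{bound} and \eqref{tri}, $J(\cdot,\emptyset)\equiv\infty$. This proves (iii).

Assume (iii). If $J(\cdot,\emptyset)\equiv\infty$, then $\emptyset$ is an optimal equilibrium and $R^*=\emptyset$. Suppose instead that $V^*$ is finite. Take $I$, $x$, $I_n$, and $\tau_n$ as in the previous subsection. By Lemma~\ref{lem:limit}, it suffices to show that $e_n\to0$. For each $t>0$,
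\begin{equation}\label{split}
e_n\le\E^x[Z_{\tau_n};G_n\cap\{\tau_n\le t\}]+\E^x[Z_{\tau_n};\,t<\tau_n<\infty].
\end{equation}
Exits at $b_n$ contribute to the first term only when $b_n<r=b$. Fix $a'\in(a_1,x)$. For such $n$,
\[
f(b_n)\,\E^x[\delta(T_{b_n});T_{b_n}<T_{a'}]\le H_{I_n}(x)\le V^*(x).
\]
The contribution is therefore at most
\[
f(b_n)\P^x(T_{b_n}\le t)\le V^*(x)\,\frac{\P^x(T_{b_n}\le t)}{\E^x[\delta(T_{b_n});T_{b_n}<T_{a'}]},
\]
which tends to zero by Lemma~\ref{lem:natural}. Exits at $a_n$ are treated in the same way. So the first term in \eqref{split} vanishes as $n\to\infty$, for each $t$. By Lemma~\ref{lem:union} (i), $\tau_1\preceq\tau_2\preceq\cdots$, and we also have $\E^x[Z_{\tau_n}]\le V^*(x)$. Lemma~\ref{key} shows that the second term vanishes as $t\to\infty$, uniformly in $n$. Hence $e_n\to0$.
\end{proof}

\begin{remark}
The proof shows that an entrance endpoint may be allowed if $f(y)\P^x(T_y\le t)\to0$ as $y$ approaches it, for all $x$ and $t$. This holds, for instance, if $f$ is bounded near that endpoint.
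\end{remark}

The following test makes no reference to equilibria.

\begin{corollary}\label{coro:growth}
Under the hypotheses of Theorem~\ref{main}, $R^*$ is an optimal equilibrium if
\begin{equation}\label{growth}
\sup_{y\in\X}f(y)\varphi(x,y)<\infty\qquad\hbox{for some }x\in\X.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{tri}, the supremum is finite for every $x$. By \eqref{bound}, $V^*$ is finite unless $J(\cdot,\emptyset)\equiv\infty$.
\end{proof}

\section{Sharpness, and Existence for All Payoffs}\label{sec:sharp}
The negative results of this section all come from one construction. Let $b_0<b_1<\cdots$ be points of $\X$ increasing to $r$, and let $p_n>0$ satisfy
\begin{equation}\label{pn}
p_n<p_{n+1}\varphi(b_n,b_{n+1}),\qquad n\ge0.
\end{equation}
Take $\eta_n>0$ such that the intervals $D_n:=[b_n-\eta_n,b_n+\eta_n]$ are disjoint subsets of $\X$, and define the payoff
\begin{equation}\label{bumps}
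f(y):=\sum_{n\ge0}p_n\,\varphi(y,b_n)\big(1-|y-b_n|/\eta_n\big)^+.
\end{equation}

\begin{lemma}\label{lem:bumps}
\begin{itemize}
\item[(i)] If $J(b_0,\emptyset)=0$ for the payoff \eqref{bumps}, then there is no optimal equilibrium.
\item[(ii)] Suppose $X_t\to l$ a.s., and there are points $b_0<b_1<\cdots$ increasing to $r$ with
\begin{equation}\label{chain}
\sup_n\frac{\varphi(b_0,b_n)}{\prod_{k=1}^n\varphi(b_{k-1},b_k)}<\infty.
\end{equation}
Then some payoff has $V^*<\infty$ everywhere and no optimal equilibrium.
\end{itemize}
The same holds with the roles of $l$ and $r$ exchanged.
\end{lemma}

\begin{proof}
(i) By \eqref{tri} and \eqref{pn}, the functions $g_n:=p_n\varphi(\cdot,b_n)$ are strictly increasing in $n$. Since $f(b_n)=p_n$, we get $f\le g_n\le H_{(l,b_n)}$ on $(l,b_n)$. Thus each $(l,b_n)$ is stable, and $V^*\ge\sup_ng_n>f$ on $\X$. An equilibrium $R$ has $V(\cdot,R)=f$ on $R$, so an optimal one would be empty. But $\emptyset\notin\cE$, as $J(b_0,\emptyset)=0<f(b_0)$.

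(ii) Take $p_n:=(2-2^{-n})/\prod_{k=1}^n\varphi(b_{k-1},b_k)$, which satisfies \eqref{pn}. As $f$ vanishes near $l$, we have $J(\cdot,\emptyset)\equiv0$, and (i) applies. For $y\in D_n$, \eqref{tri} gives $f(y)\varphi(b_0,y)\le p_n\varphi(b_0,b_n)$, which is bounded in $n$ by \eqref{chain}. So $V^*$ is finite, by \eqref{tri} and \eqref{bound}.
\end{proof}

\subsection{Necessity of the Hypotheses}
\begin{theorem}\label{sharp}
\begin{itemize}
\item[(i)] If a discount function is not persistently non-exponential, there are a diffusion on $\R$ with natural boundaries and a payoff such that $V^*<\infty$ everywhere and no optimal equilibrium exists.
\item[(ii)] For any discount function, such a payoff exists for the three-dimensional Bessel process on $(0,\infty)$, for which $0$ is an entrance boundary.
\end{itemize}
\end{theorem}

\begin{proof}
(i) There are $0=t_0<t_1<\cdots$ with $t_n\to\infty$ and $\sup_n\Gamma_n<\infty$. We construct a diffusion which drifts to $-\infty$, but moves at nearly unit speed when conditioned to go up. Put $d_k:=t_k-t_{k-1}$, and choose $s_k>0$ with $\delta(s_k)\ge1-2^{-k}$, for $k\ge1$. Choose a smooth $w:\R\to(0,\infty)$ with $|w'|\le1/2$ such that $\sigma^2:=2w/(1+w')$ satisfies
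\begin{equation}\label{sigma}
\sigma^2\le1/\lambda,\qquad|(\sigma^2)'|\le1,\qquad\int_{t_{k-1}}^\infty\sigma^2(y)\,dy\le2^{-k-1}s_k^2\quad\hbox{for all }k\ge1.
\end{equation}
For example, take $w=\sum_{j\in\mathbb Z}c_j\,\omega(\cdot-j)$, where $\omega$ is smooth, positive on $(-1,1)$ and zero elsewhere, and the $c_j>0$ are small enough. This is possible because each $c_j$ enters only finitely many of the integrals in \eqref{sigma}. With $B$ a Brownian motion, consider
\[
dY_t=dt+\sigma(Y_t)\,dB_t,\qquad dX_t=\Big(1-\frac{\sigma^2}{w}(X_t)\Big)dt+\sigma(X_t)\,dB_t.
\]
The drift of $X$ lies in $[-3,-1/3]$. All coefficients are smooth and bounded, and $\sigma>0$. So both processes are diffusions with natural boundaries, $Y_t\to\infty$, and $X_t\to-\infty$.

Let $\mathcal L$ be the generator of $Y$, and let $\varphi_Y$ be the function $\varphi$ for $Y$. The function $h(y):=\exp(-\int_0^y1/w)$ satisfies $\mathcal Lh=0$. As neither process explodes, Girsanov's theorem shows that the law of $X$ has density $h(Y_t)/h(Y_0)$ on $\F_t$ with respect to that of $Y$. Hence $\varphi(y,z)=\varphi_Y(y,z)h(z)/h(y)$. The factors $h$ cancel in \eqref{chain}, so it suffices to prove \eqref{chain} for $\varphi_Y$, with $b_n:=t_n$.

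We first bound the numerator. Let $p:=\lambda-\lambda^2\sigma^2$ and $g(y):=\exp(\int_0^yp)$. By \eqref{sigma}, $0\le p\le\lambda$ and $p'\le\lambda^2$, whence
\[
\mathcal Lg/g=\tfrac12\sigma^2(p'+p^2)+p\le\lambda.
\]
So $e^{-\lambda t}g(Y_t)$ is a supermartingale. If $T$ is the passage time of $Y$ from $0$ to $t_n$, this gives $\E[e^{\lambda(t_n-T)}]\le K:=\exp(\lambda^2\int_0^\infty\sigma^2)$. By \eqref{sub}, $\delta(T)\le\delta(t_n)/\delta((t_n-T)^+)$. Using \eqref{lower}, we obtain
\begin{equation}\label{num}
\varphi_Y(0,t_n)\le c^{-1}(1+K)\,\delta(t_n).
\end{equation}

For the denominator, let $T$ now be the passage time of $Y$ from $t_{k-1}$ to $t_k$. Then $T=d_k-\int_0^T\sigma(Y_t)\,dB_t$. The function $F(y):=\int_y^\infty\sigma^2$ is nonnegative, and $\mathcal LF\le-\sigma^2/2$ by \eqref{sigma}. Therefore
\[
\E[(T-d_k)^2]\le\E\int_0^\infty\sigma^2(Y_t)\,dt\le2F(t_{k-1})\le2^{-k}s_k^2.
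\]
Chebyshev's inequality and \eqref{sub} yield
\begin{equation}\label{den}
\varphi_Y(t_{k-1},t_k)\ge(1-2^{-k})\,\delta(d_k+s_k)\ge(1-2^{-k})^2\,\delta(d_k).
\end{equation}
Since $\Gamma_n$ is bounded, \eqref{num} and \eqref{den} give \eqref{chain}. Now apply Lemma~\ref{lem:bumps} (ii).

(ii) The Bessel process tends to $\infty$, and is the $h$-transform, with $h(y)=y$, of Brownian motion killed at $0$. Hence $\varphi(y,z)=(z/y)\Phi(y-z)$ for $z<y$, where $\Phi(u)$ is the expectation of $\delta$ at the Brownian passage time over a distance $u$. The function $\Phi$ is non-increasing and $\Phi(0+)=1$. Choose $b_0>b_1>\cdots$ tending to $0$ with $\prod_n\Phi(b_n)>0$. The ratios in \eqref{chain} are then at most $1/\prod_n\Phi(b_n)$, and Lemma~\ref{lem:bumps} (ii) applies with $l$ and $r$ exchanged.
\end{proof}

Theorems~\ref{main} and \ref{sharp} (i) together characterize the persistently non-exponential discount functions. They are exactly those for which a finite $V^*$ is attained by an equilibrium, for every payoff and every diffusion with natural boundaries.

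\subsection{Existence for All Payoffs}
Fix $x\in\X$, and let $\xi_y:=\delta(T_y)/\varphi(x,y)$, which has mean one under $\P^x$. Consider the condition
\begin{equation}\label{U}
\hbox{there is $\eps>0$ such that }\ \P^x(\xi_y\ge\eps)\ge\eps\ \hbox{ for all }y\in\X.
\end{equation}

\begin{theorem}\label{all}
If every payoff admits an optimal equilibrium, then \eqref{U} holds. The converse is true if $l$ and $r$ are natural and $\delta$ is persistently non-exponential.
\end{theorem}

\begin{proof}
We begin with the converse. By Corollary~\ref{coro:growth}, we may assume that $f(y_n)\varphi(x,y_n)\to\infty$ for some sequence $(y_n)$. This sequence leaves every compact subset of $\X$, so $T_{y_n}\to\infty$ a.s. With probability at least $\eps$, we have $\xi_{y_n}\ge\eps$ for infinitely many $n$. For these $n$, $T_{y_n}<\infty$ and $Z_{T_{y_n}}\ge\eps f(y_n)\varphi(x,y_n)$. Thus $\P^x(Z_\infty=\infty)\ge\eps$. Hence $J(\cdot,\emptyset)\equiv\infty$, and $\emptyset$ is an optimal equilibrium.

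Now suppose \eqref{U} fails, so that $\xi_{y_j}\to0$ in $\P^x$-probability for some sequence $(y_j)$. If $x,y\in[a,b]\subset\X$, then $\xi_y\ge\delta(T_a\vee T_b)$, and this bound is positive with positive probability. So $(y_j)$ leaves every compact set, and by symmetry we may assume $y_j\uparrow r$.

Put $b_0:=x$ and $p_0:=1$. Given $b_n$ and $p_n$, choose $b_{n+1}=y_j>b_n$, with $j>n$ so large that $\P^x(2p_n\xi_{b_{n+1}}\ge2^{-n})<2^{-n}$. Put $p_{n+1}:=2p_n/\varphi(x,b_{n+1})$. A path from $x$ to $b_{n+1}$ passes through $b_n$, so $\varphi(b_n,b_{n+1})\ge\varphi(x,b_{n+1})$, and \eqref{pn} holds. For $b>x$ we have $\delta(T_{b-\eta})\downarrow\delta(T_b)$ as $\eta\downarrow0$. We can thus take the $\eta_n$ in \eqref{bumps} so small that
\[
\P^x\big(p_{n+1}\,\delta(T_{b_{n+1}-\eta_{n+1}})\ge2^{-n}\big)<2^{-n},\qquad n\ge0.
\]
By the Borel--Cantelli lemma, a.s. for all large $n$ we have $Z_t\le2^{-n}$ whenever $X_t\in D_{n+1}$. On any finite union of the $D_n$ the payoff is bounded, and $\delta(t)\to0$. Hence $Z_\infty=0$ $\P^x$-a.s. By Lemma~\ref{lem:bumps} (i), this payoff has no optimal equilibrium.
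\end{proof}

\begin{corollary}\label{coro:BM}
Let $X$ be a Brownian motion on $\R$, and let $\delta$ be any discount function. Every payoff admits an optimal equilibrium if and only if
\begin{equation}\label{doubling}
K:=\sup_{t\ge0}\frac{\delta(t)}{\delta(2t)}<\infty.
\end{equation}
In that case $R^*$ is always optimal. This applies in particular to $\delta(t)=(1+\beta t)^{-k}$, with $\beta,k>0$.
\end{corollary}

\begin{proof}
Take $x=0$. Then $T_y$ has the law of $y^2/N^2$, with $N$ standard normal. Assume \eqref{doubling}. The ratio in \eqref{suffP} is at least $1/(K\delta(s\wedge t))$, so $\delta$ is persistently non-exponential. Iterating \eqref{doubling} gives
\[
\delta(y^2/N^2)\le K(1\vee N^2)^{\log_2K}\,\delta(y^2).
\]
So $\varphi(0,y)\le K'\delta(y^2)$ for a constant $K'$, and $\P^0(\xi_y\ge1/K')\ge\P(|N|\ge1)$. Theorems~\ref{all} and \ref{main} now apply.

Conversely, if every payoff admits an optimal equilibrium, \eqref{U} holds for some $\eps$. Choose $u>0$ with $\P(N^2\ge1/u)<\eps$. For $y\ne0$, the event $\{\xi_y\ge\eps\}$ must meet $\{T_y>uy^2\}$. Therefore
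\[
\delta(uy^2)\ge\eps\,\varphi(0,y)\ge\eps\,\P(N^2\ge2/u)\,\delta(uy^2/2).
\]
As $y\ne0$ is arbitrary, \eqref{doubling} follows.
\end{proof}

\section{General State Processes}\label{sec:Hunt}
In this section, $X$ is a Hunt process with Borel transition function and infinite lifetime, on a locally compact separable metric space $\X$. Definition~\ref{def:E} is unchanged. Following Huang and Wang \cite{HW}, we assume that $X$ has a reference measure $\pi$, which we take to be finite, and we work with finely closed sets. For Borel $R$, let $R^r:=\{y:\P^y(\rho_R=0)=1\}$ and $u_R(y):=\E^y[e^{-\rho_R}]$. We use the following facts from \cite[Chapters I, II, V]{BG} and \cite[Section 3.5]{CW}.
\begin{itemize}
\item If $y\notin R^r$, then $\rho_R>0$ $\P^y$-a.s. Also, $\rho_{R\cup R^r}=\rho_R$ a.s. under every $\P^y$.
\item The function $u_R$ is $1$-excessive. Two $1$-excessive functions that agree $\pi$-a.e. agree everywhere.
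\item There are compact sets $K_n\subseteq R$ with $\rho_{K_n}\downarrow\rho_R$ a.s. under every $\P^y$.
\end{itemize}
By the last fact, $\rho_R$ agrees a.s. under every $\P^y$ with a single $\sigma(X_t:t\ge0)$-measurable variable. Hence $J(\cdot,R)$, $u_R$, and $R^r$ are Borel; compare \cite[Proposition 2.1]{HW}.

\begin{theorem}\label{Hunt}
Let $X$ be a Hunt process with a reference measure as above, and let $\delta$ be persistently non-exponential. Suppose that for each $x\in\X$,
\begin{gather}
\sup_{\tau\in\T}\E^x[Z_\tau]<\infty,\label{classical}\\
\{f(X_\tau):\tau\in\T,\ \tau\le t\}\hbox{ is uniformly integrable under }\P^x,\hbox{ for each }t>0.\label{DL}
\end{gather}
Then an optimal equilibrium exists.
\end{theorem}

\begin{proof}
{\bf Step 1:} {\it If $\tau_1\preceq\tau_2\preceq\cdots$ under $\P^x$ and $\tau:=\lim_n\tau_n$, then $\tau_m\preceq\tau$ for all $m$.}

Let $A\in\F_{\tau_m}$ with $A\subseteq\{\tau_m\le s\}$ for some $s<\infty$. For $n\ge m$ and $t>0$, the relation $\tau_m\preceq\tau_n$ and \eqref{Zsub} give
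\[
\E^x[f(X_{\tau_m});A]\le\E^x[Z^{\tau_m}_{\tau_n};A,\tau_n\le t]+\E^x[Z^{\tau_m}_\infty;A,\tau=\infty]+\frac{\E^x[Z_{\tau_n};\,t<\tau_n<\infty]}{\delta(s)}.
\]
By quasi-left continuity and \eqref{DL}, the first term tends to $\E^x[Z^{\tau_m}_\tau;A,\tau\le t]$ as $n\to\infty$. By \eqref{classical} and Lemma~\ref{key}, the last term vanishes as $t\to\infty$, uniformly in $n$. Hence $\E^x[f(X_{\tau_m});A]\le\E^x[Z^{\tau_m}_\tau;A]$. The left side is finite by \eqref{DL}, and the claim follows.

\smallskip
\noindent{\bf Step 2:} {\it Let $R$ and $R_k\supseteq R$, $k\ge1$, be Borel. If the sets $C_k:=\{y\notin R_k^r: f(y)\le J(y,R_k)\}$ cover $\X\setminus R$, then $f\le J(\cdot,R)$ off $R$.}

Fix $x\notin R$, and let $\mathcal A:=\{\tau\in\T:0\preceq\tau,\ \tau\le\rho_R\}$ under $\P^x$. We find a maximal element as in the ordering principle of Br\'ezis and Browder \cite{BB}. Put $\tau_1:=0$, and choose $\tau_{n+1}\in\mathcal A$ with $\tau_n\preceq\tau_{n+1}$ and
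\[
\E^x[e^{-\tau_{n+1}}]\le2^{-n}+\inf\{\E^x[e^{-\tau'}]:\tau'\in\mathcal A,\ \tau_n\preceq\tau'\}.
\]
By Step 1, $\tau:=\lim_n\tau_n\in\mathcal A$. If $\tau\preceq\tau'\in\mathcal A$, then $\tau_n\preceq\tau'$ for all $n$. This gives $\E^x[e^{-\tau}]\le\E^x[e^{-\tau'}]$, and so $\tau'=\tau$ a.s.

Suppose $\P^x(\tau<\rho_R)>0$. On this event $X_\tau\notin R$, so $A:=\{\tau<\rho_R,\ X_\tau\in C_k\}$ has positive probability for some $k$. Let $\tau':=\inf\{t>\tau:X_t\in R_k\}$ on $A$, and $\tau':=\tau$ off $A$. Then $\tau'\le\rho_R$, because $R\subseteq R_k$. By the strong Markov property, $\tau\preceq\tau'$, and $\tau'>\tau$ a.s. on $A$. This contradicts maximality. Hence $\tau=\rho_R$ a.s., and \eqref{mono} gives $f(x)\le J(x,R)$.

\smallskip
\noindent{\bf Step 3:} {\it Construction of an optimal equilibrium.}

Let $\mathcal S$ consist of the Borel sets $R$ such that $R^r\subseteq R$ and $f\le J(\cdot,R)$ off $R$. It contains $\X$, and by Step 2 it is closed under countable intersections. So $\int u_R\,d\pi$ attains its minimum over $\mathcal S$ at some $R_0$. If $R\in\mathcal S$ and $R\subseteq R_0$, then $u_R=u_{R_0}$ $\pi$-a.e., hence everywhere. Thus
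\begin{equation}\label{minimal}
R\in\mathcal S,\ R\subseteq R_0\quad\Longrightarrow\quad\rho_R=\rho_{R_0}\ \hbox{ a.s. under every }\P^y.
\end{equation}
Let $\hat R:=\{y\in R_0:f(y)\ge J(y,R_0)\}$. Then $\hat R^r\subseteq R_0^r\subseteq\hat R$. Step 2, with $R=\hat R$ and all $R_k=R_0$, shows that $\hat R\in\mathcal S$. By \eqref{minimal}, $J(\cdot,\hat R)=J(\cdot,R_0)$, and so $\hat R\in\cE$.

Let $R\in\cE$ and $x\in\X$. Then $R\cup R^r\in\mathcal S$. Applying \eqref{minimal} to $R_0\cap(R\cup R^r)$ gives $\rho_R\le\rho_{\hat R}$ a.s. If $x\in R^r$, then $V(x,R)=f(x)\le V(x,\hat R)$. Otherwise $\rho_R>0$ a.s., so $X_{\rho_R}\notin\hat R$ on $\{\rho_R<\rho_{\hat R}\}$. The strong Markov property gives $\rho_R\preceq\rho_{\hat R}$, and \eqref{mono} gives $V(x,R)\le V(x,\hat R)$.
\end{proof}

\begin{corollary}
Let $X$ be a Brownian motion in $\R^d$, and let $\delta$ be persistently non-exponential. If \eqref{classical} holds for all $x$, then an optimal equilibrium exists.
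\end{corollary}

\begin{proof}
We check \eqref{DL}. By \eqref{lower} and \eqref{classical}, $v(y):=\sup_\tau\E^y[e^{-\lambda\tau}f(X_\tau);\tau<\infty]$ is finite. By classical theory \cite[Chapter 3]{Shiryaev}, $v\ge f$, and $e^{-\lambda t}v(X_t)$ is a right-continuous supermartingale. Let $\sigma_n$ be the exit time from the ball of radius $n$ centered at $x$. Under $\P^x$, it is independent of $X_{\sigma_n}$. For $\tau\le t$, optional sampling gives
\[
\E^x[f(X_\tau);\tau\ge\sigma_n]\le e^{2\lambda t}\,\E^x[e^{-2\lambda\sigma_n}v(X_{\sigma_n})]\le e^{2\lambda t}\,v(x)\,\frac{\E^x[e^{-2\lambda\sigma_n}]}{\E^x[e^{-\lambda\sigma_n}]}.
\]
The reciprocal of $\E^x[e^{-\alpha\sigma_n}]$ is the average of $z\mapsto e^{\sqrt{2\alpha}\,nz_1}$ over the unit sphere, which is $e^{(\sqrt{2\alpha}+o(1))n}$. So the right side tends to zero. Since $f$ is bounded on each ball, \eqref{DL} follows.
\end{proof}

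\subsection{Comparison with the Multi-Dimensional Result in \cite{HW}}
Theorem 4.1 of \cite{HW} concerns continuous processes with a reference measure that satisfy Hunt's hypothesis. It gives an equilibrium that is optimal among the finely closed equilibria satisfying a boundary condition. It allows any log sub-additive $\delta$, but requires $\E^x[\sup_tZ_t]<\infty$, which implies both \eqref{classical} and \eqref{DL}. Theorem~\ref{Hunt} gives optimality among all equilibria, and its purpose is to move the supremum outside the expectation. This cannot be done for exponential $\delta$, as the next example shows.

\section{Examples}\label{sec:examples}
\subsection{A Call Option under Pseudo-Exponential Discounting}\label{subsec:call}
Let $X$ be a Brownian motion on $\R$, $f(x):=(e^x-1)^+$, and $\delta(t):=\alpha e^{-t/2}+(1-\alpha)e^{-2t}$ with $\alpha\in(0,1]$. Since $Z_t\le e^{X_t-t/2}$, we have $Z_\infty=0$ and $V^*(x)\le e^x$, and both \eqref{classical} and \eqref{DL} hold. For $b>x\vee0$ and $z:=e^{x-b}$,
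\[
H_{(-\infty,b)}(x)=(e^b-1)\big(\alpha z+(1-\alpha)z^2\big)=e^x-1+(1-z)\big(1-(1-\alpha)(e^b-1)z\big).
\]
As $b\to\infty$, $f(b)\varphi(x,b)=H_{(-\infty,b)}(x)\to\alpha e^x>0$. By Proposition~\ref{prop:small}, \eqref{old} fails for every $\alpha$.

If $\alpha=1$, the intervals $(-\infty,b)$, $b>0$, are all stable. Hence $V^*(x)=e^x>f(x)$ for all $x$, and there is no optimal equilibrium, because $\emptyset\notin\cE$.

If $\alpha<1$, Theorem~\ref{main} shows that $R^*$ is optimal. We claim that
\[
R^*=[b^*,\infty),\qquad b^*:=\log\frac{2-\alpha}{1-\alpha}.
\]
By the formula above, $(-\infty,b)$ with $0<b<\infty$ is stable if and only if $b\le b^*$, and $\R$ is not stable. By Lemma~\ref{lem:union} (ii), it remains to exclude stable intervals $I=(a,b)$ with $a\ge b^*$. If $b=\infty$, then $H_I\le f(a)<f$ on $I$. If $b<\infty$, we use Dynkin's formula and the bound $(1-\alpha)(2-\frac32e^y)\le-1$ for $y\ge b^*$ to get
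\[
H_I(x)-f(x)\le\big(1-\E^x[e^{-\tau_I/2}]\big)-\tfrac12\big(1-\E^x[e^{-2\tau_I}]\big).
\]
The right side vanishes at $x=a$, where its right derivative is $\tanh\frac{b-a}2-\tanh(b-a)<0$. So $I$ is not stable, and the claim follows.

\subsection{Stopping of a Geometric Brownian Motion}
Let $dX_t=\mu X_tdt+\sigma X_tdB_t$, $f(x):=x$, $\delta(t):=1/(1+\beta t)$, and $\nu:=\mu/\sigma^2-1/2$, as in \cite[Section 6.2]{HZ}. The hypotheses of Theorem~\ref{main} hold for all $\mu\in\R$ and $\sigma,\beta>0$.

For $-1/2<\nu<0$, we have $J(\cdot,\emptyset)\equiv0$, while \eqref{old} and \eqref{classical} both fail. Depending on the parameters, \cite[Proposition 6.4]{HZ} finds either that $\X$ is the only closed equilibrium, or that every $[a,\infty)$ is an equilibrium and no optimal equilibrium exists. Theorem~\ref{main} accounts for this dichotomy. In the first case $V^*=f$ is finite. In the second case $V^*\equiv\infty$, because $2|\nu|<1$ and so
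\[
J(x,[a,\infty))=a\int_0^\infty e^{-s}(x/a)^{\sqrt{\nu^2+2\beta s/\sigma^2}-\nu}\,ds\longrightarrow\infty\qquad\hbox{as }a\to\infty.
\]

For $\nu=0$, the process $\sigma^{-1}\log X$ is a Brownian motion, and Corollary~\ref{coro:BM} gives an optimal equilibrium for every payoff. For $f(x)=x$ it is $\emptyset$, since $\limsup_{t\to\infty}e^{\sigma B_t}/(1+\beta t)=\infty$ by the law of the iterated logarithm. In \cite[Example 3.1]{HZ} this limit is stated to be zero. The borderline value $\nu=0$ should therefore be removed from \cite[Proposition 6.4]{HZ} and grouped with $\nu>0$.

\begin{thebibliography}{99}
\bibitem{BWZ} E. Bayraktar, Z. Wang, and Z. Zhou, Equilibria of time-inconsistent stopping for one-dimensional diffusion processes, {\it Math. Finance} 33 (2023). arXiv:2201.07659.
\bibitem{BZZ} E. Bayraktar, J. Zhang, and Z. Zhou, Equilibrium concepts for time-inconsistent stopping problems in continuous time, {\it Math. Finance} 31 (2021). arXiv:1909.01112.
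\bibitem{BG} R. M. Blumenthal and R. K. Getoor, {\it Markov Processes and Potential Theory}, Academic Press, 1968.
\bibitem{BB} H. Br\'ezis and F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, {\it Adv. Math.} 21 (1976).
\bibitem{CW} K. L. Chung and J. B. Walsh, {\it Markov Processes, Brownian Motion, and Time Symmetry}, 2nd ed., Springer, 2005.
\bibitem{DK} S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, {\it Stochastic Process. Appl.} 107 (2003).
\bibitem{Follmer} H. F\"ollmer, The exit measure of a supermartingale, {\it Z. Wahrsch. Verw. Gebiete} 21 (1972).
\bibitem{HN} Y.-J. Huang and A. Nguyen-Huu, Time-consistent stopping under decreasing impatience, {\it Finance Stoch.} 22 (2018). arXiv:1502.03998.
\bibitem{HW} Y.-J. Huang and Z. Wang, Optimal equilibria for multi-dimensional time-inconsistent stopping problems, {\it SIAM J. Control Optim.} 59 (2021). Numbering as in arXiv:2006.00754.
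\bibitem{HZd} Y.-J. Huang and Z. Zhou, The optimal equilibrium for time-inconsistent stopping problems -- the discrete-time case, {\it SIAM J. Control Optim.} 57 (2019). arXiv:1707.04981.
\bibitem{HZ} Y.-J. Huang and Z. Zhou, Optimal equilibria for time-inconsistent stopping problems in continuous time, {\it Math. Finance} 30 (2020). Numbering as in arXiv:1712.07806.
\bibitem{LZ} D. Lamberton and M. Zervos, On the optimal stopping of a one-dimensional diffusion, {\it Electron. J. Probab.} 18 (2013), no. 34.
\bibitem{Prelec} D. Prelec, Decreasing impatience: a criterion for non-stationary time preference and ``hyperbolic'' discounting, {\it Scand. J. Econ.} 106 (2004).
\bibitem{RW} L. C. G. Rogers and D. Williams, {\it Diffusions, Markov Processes and Martingales}, Vol. 2, Cambridge University Press, 2000.
\bibitem{Shiryaev} A. N. Shiryaev, {\it Optimal Stopping Rules}, Springer, 1978.
\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, {\it Rev. Econ. Stud.} 23 (1955).
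\bibitem{UZ} M. Urusov and M. Zervos, Necessary and sufficient conditions for the $r$-excessive local martingales to be martingales, {\it Electron. Commun. Probab.} 22 (2017). Numbering as in arXiv:1612.08387.
\end{thebibliography}
\end{document}
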